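\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\ro}{\bm{\rho}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Square-Root Law for UAMP-Based Sparse Bayesian Learning at Low Sampling Rates and High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
UAMP-SBL combines unitary approximate message passing (UAMP) with sparse Bayesian learning (SBL), and tunes the shape parameter of its hyperprior by an empirical rule. We determine its recovery threshold for real signals when the sampling rate $M/N$ tends to zero and both the noise and its initial estimate are small. The matrix may have a uniformly distributed row space and any condition number, or be Gaussian with any mean. The threshold is $k=2M^2\log(N/M)/N$ non-zero entries, so the algorithm needs $\sqrt{kN/\log(N/k)}$ measurements rather than order $k\log(N/k)$. Below the threshold, every $k$-sparse signal of bounded power is recovered with vanishing error. Above it, for continuous amplitude distributions, we find the exact positive limit of the smallest error over the first $(N/M)^{1.1}$ iterations. The coefficient $1/2$ in the rule is critical: it is the smallest one for which the threshold has this order. Finally, in the noiseless case, clipping the shape parameter gives linear convergence under a restricted isometry condition, which holds with $O(k\log(N/k)\log\log(N/k))$ measurements.
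\end{abstract}

\section{Introduction}

Let $\mathbf y=\A\x+\mathbf w$, where $\A$ is a known $M\times N$ matrix and $\x$ has $k$ non-zero entries. Sparse Bayesian learning (SBL) estimates $\x$ by giving each entry a Gaussian prior and learning its precision \cite{tipping,wipf}. The matrix inversions that this requires can be replaced by approximate message passing (AMP) \cite{amp,ggamp}, but AMP is sensitive to the choice of $\A$.

Luo \emph{et al.} \cite{luo} addressed this difficulty with UAMP-SBL. Their algorithm runs AMP after a unitary transformation (UAMP) \cite{guo}. It resets the shape parameter $\epsilon$ of the Gamma hyperprior from the current precisions $\gamma_n$ by
\begin{equation}
\epsilon=c\,\sqrt{\log\Big(\frac1N\sum_n\gamma_n\Big)-\frac1N\sum_n\log\gamma_n},\qquad c=\frac12 .
\label{rule}
\end{equation}
In their simulations it comes close to the support-oracle bound for many difficult matrices, without being told the sparsity or the noise level. The rule \eqref{rule} was found empirically. The analysis in \cite{luo} covers a fixed $\epsilon$ and $\A=\I$, and it leaves both the state evolution (SE) and the mechanism of the rule as open problems. A later paper replaces the rule by a trained network \cite{gao}.

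Existing theory does not tell how many measurements UAMP-SBL needs. The convergence theorem for UAMP in \cite{guo} assumes a Gaussian prior. The SE theorems for AMP \cite{bayati}, for vector AMP with or without parameter learning \cite{vamp,fletcher}, and for sublinear sparsity \cite{takeuchi} concern other recursions and a fixed number of iterations. Xiao and Slock \cite{xiao} characterize regular stationary points of SBL without a hyperprior for Gaussian matrices, but not which point an algorithm reaches. AMP with a log-sum penalty and a prescribed smoothing schedule is studied in \cite{morita}. In UAMP-SBL the schedule is generated by the iteration itself, and we will see that the schedule is what limits recovery.

In this work we follow the whole iteration from its standard starting point, including the updates of $\epsilon$ and of the noise variance. We assume real data, $M/N\to0$, a high signal-to-noise ratio (SNR) and a correspondingly small initial noise estimate. For matrices with a generic row space, the recovery threshold is
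\begin{equation}
k=\frac{2M^2}{N}\log\frac NM,\qquad\text{equivalently}\qquad M\sim\sqrt{\frac{kN}{\log(N/k)}} .
\label{law}
\end{equation}
Sparser signals of bounded power are all recovered. With Gaussian matrices, and with the amplitudes and the SNR in a stated range, the support-oracle bound is attained. Denser signals with a continuous amplitude distribution are not recovered, and we compute the smallest error exactly. This converse covers $(N/M)^{1.1}$ iterations, which is much longer than recovery takes below the threshold. It covers all iterations if $M\le N^{2/3}/\log^2N$ and the noise estimate starts at zero. By comparison, $\ell_1$ minimization needs only about $2k\log(N/k)$ measurements \cite{dt}.

The analysis also explains the constant in \eqref{rule}. At $c=1/2$ the rule exactly cancels the variance contributed by the zero entries. With any smaller $c$, and continuous amplitudes with a finite fourth moment, nothing is recovered at the scale \eqref{law}. A larger $c$ multiplies the threshold by $4c^2$, so no choice of $c$ removes the square root. Clipping $\epsilon$ does remove it in the noiseless case, where we obtain a deterministic convergence guarantee with a nearly optimal number of measurements.

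Several ideas in the proofs come from earlier work. The use of restricted isometry to contract the error follows the analysis of iterative hard thresholding \cite{iht}. The way in which we absorb the Onsager term resembles the divergence-free construction in \cite{oamp}. The averaged variance acts like the smoothing parameter of reweighted least squares \cite{chartrand}, and Lemma~\ref{scalar} is a counterpart of the scalar analysis in \cite{luo}.

Section II recalls the algorithm and specifies the matrices. Section III presents the threshold and the SE behind it. Section IV treats other choices of the shape parameter, and Section V concludes. All proofs are in the appendices.

Vectors and matrices are real and set in boldface. Entrywise products and quotients are written $\mathbf a\cdot\mathbf b$ and $\mathbf a./\mathbf b$, and $\langle\mathbf a\rangle$ is the mean of the entries of $\mathbf a$. The Euclidean norm is $\|\mathbf a\|$, and $\|\mathbf a\|_{(k)}$ is the norm of the $k$ entries of largest magnitude. An index set used as a subscript selects a subvector or a submatrix. We write $\mathrm{dist}(\mathbf a,v)$ for the Wasserstein-1 distance between the empirical distribution of the entries of $\mathbf a$ and $\mathcal N(0,v)$. The letter $C$ denotes constants that may change from line to line.

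\section{Background}

\subsection{UAMP-SBL}

We assume that $\A$ has full row rank. Otherwise the components with zero singular values are dropped, and $M$ denotes the rank. Let $\A=\mathbf U\bm\Lambda\mathbf V$ be the economy singular value decomposition, so that $\mathbf V$ is $M\times N$. Put $\mathbf r=\mathbf U^T\mathbf y$, $\bm\Phi=\bm\Lambda\mathbf V$ and $\lambda_m=\Lambda_{m,m}^2$.

With $c=1/2$, Algorithm~\ref{alg} is Algorithm 2 of \cite{luo} without its stopping test. We write $\tau_t$ for the averaged variance and $\nu_t$ for the estimated noise variance, and we merge the three lines that update the latter. The published initial value is $\nu_{-1}=1$. If $\nu_{-1}=0$, then $\nu_t=0$ for all $t$.

\begin{algorithm}
\caption{UAMP-SBL \cite{luo}}
\label{alg}
Initialize $\hx^0=\mathbf 0$, $\mathbf s^{-1}=\mathbf 0$, $\tau_0=1$, $\bm\gamma^0=\mathbf 1$, $\epsilon_0=0.001$ and $\nu_{-1}\ge0$. For $t=0,1,\dots$:
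\begin{algorithmic}[1]
\STATE $\mathbf p^t=\bm\Phi\hx^t-\tau_t\bm\lambda\cdot\mathbf s^{t-1}$
\STATE $\nu_t=\frac1M\sum_m\Big[\Big(\frac{\nu_{t-1}(r_m-p^t_m)}{\tau_t\lambda_m+\nu_{t-1}}\Big)^2+\frac{\nu_{t-1}\tau_t\lambda_m}{\tau_t\lambda_m+\nu_{t-1}}\Big]$
\STATE $\mathbf s^t=(\mathbf r-\mathbf p^t)./(\tau_t\bm\lambda+\nu_t\mathbf 1)$
\STATE $1/\tau_q^t=\frac1N\sum_m\lambda_m/(\tau_t\lambda_m+\nu_t)$
\STATE $\mathbf q^t=\hx^t+\tau_q^t\bm\Phi^T\mathbf s^t$
\STATE $\mathbf d^t=\mathbf 1./(\mathbf 1+\tau_q^t\bm\gamma^t)$, \quad $\hx^{t+1}=\mathbf d^t\cdot\mathbf q^t$, \quad $\tau_{t+1}=\tau_q^t\langle\mathbf d^t\rangle$
\STATE $\gamma_n^{t+1}=(1+2\epsilon_t)/\big((\hat x_n^{t+1})^2+\tau_{t+1}\big)$, $n=1,\dots,N$
\STATE Compute $\epsilon_{t+1}$ from $\bm\gamma^{t+1}$ by \eqref{rule}, with coefficient $c$
\end{algorithmic}
\end{algorithm}

\subsection{Measurement Matrices}

Define
\[
\delta=M/N,\qquad L=\log(1/\delta),\qquad K=2\delta ML .
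\]
Except in Theorem~\ref{clip}, we consider sequences of problems with
\begin{equation}
\delta\to0,\qquad K\to\infty,\qquad k/K\to R\in(0,\infty).
\label{regime}
\end{equation}
The rate $\delta$ may vanish arbitrarily slowly. Under \eqref{regime}, $\log(N/k)\sim2L$.

Let $\mathbf P=\mathbf V^T\mathbf V$ be the projector onto the row space of $\A$, and let $\W=\mathbf P/\delta$. We use two properties, neither of which involves the singular values:
\begin{enumerate}
\item[(P1)] $\|\W_{J,J}-\I\|\le\theta$ in spectral norm for every index set $J$ with $|J|\le4k$.
\item[(P2)] $\mathrm{dist}(\W\f,\|\f\|^2/M)\le\theta\|\f\|/\sqrt M$ for every $k$-sparse $\f$.
\end{enumerate}
The first is a restricted isometry property. The second is a form of the Diaconis--Freedman effect \cite{df,bkn}.

\begin{lemma}\label{matrices}
If the row space of $\A$ is uniformly distributed and $k\le N/8$, then (P1) holds with $\theta=C\sqrt{k\log(N/k)/M}$, provided this is at most one, with probability at least $1-2\exp(-k)$. Under \eqref{regime}, (P1) and (P2) hold with $\theta=C\sqrt\delta L$ and probability tending to one. The latter statement also holds if $\A$ has i.i.d. $\mathcal N(\mu,1)$ entries, for any $\mu$.
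\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

The lemma covers the non-zero mean and low-rank matrices tested in \cite{luo}. It also covers ill-conditioned matrices with Haar-distributed right singular vectors, and Gaussian matrices with correlated rows. It does not cover correlated columns.

\section{Recovery Threshold of UAMP-SBL}

\subsection{Problem Formulation}

We assume \eqref{regime}, and (P1) and (P2) with $\theta=C_\theta\sqrt\delta L$ for a fixed $C_\theta\ge1$. The signal has support $S$, with $|S|\le k$ and $\|\x\|^2\le N$. The high-SNR assumption is
\begin{equation}
\varsigma:=\max\Big\{\frac{\nu_{-1}}{\lambda_{\min}},\frac{\|\A^\dagger\mathbf w\|^2}{M}\Big\}\le\delta^5,
\label{snr}
\end{equation}
where $\A^\dagger$ is the pseudoinverse. For a standard Gaussian matrix and white noise of variance $\sigma^2$, we have $\varsigma\sim\max\{\nu_{-1},\sigma^2\}/N$. Given these assumptions, the theorems are deterministic. Their error terms are uniform in $t$ and $\mathbf w$, and also in $\x$ unless an amplitude distribution is specified.

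We track the variance through
\[
h_t=\delta^2/\tau_t,\qquad u_t=1/(2\sqrt{h_t}).
\]
It will turn out that, while $u_t$ is falling, the algorithm keeps the entries larger than $u_t$ and suppresses the others. Set
\[
T=\delta^{-1.1},\qquad h_{\max}=\min\{\exp(L^2),\,\delta^4/\varsigma\}\ge1/\delta .
\]
An iteration $t$ is \emph{admissible} if $t\le T$ and $h_s\le h_{\max}$ for all $s\le t$.

We say that the signals have \emph{amplitude distribution} $X$ if $|S|=k$ and the empirical distribution of the non-zero entries converges to that of $X$, both weakly and in second moment. We always require that $|X|$ has no atoms. Bernoulli--Gaussian signals are the standard example. The normalized error is $\mathrm{NMSE}_t=\|\hx^t-\x\|^2/\|\x\|^2$.

\subsection{The Square-Root Law}

Let $\chi(s)=s^2/2$ for $0\le s<1$, and $\chi(s)=1$ for $s\ge1$. Under the assumptions of Section III-A we have the following two theorems.

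\begin{theorem}\label{success}
Let $c=1/2$ and $R<1$. For large $N$ and every signal as above, the last admissible iteration $t_*$ satisfies $t_*\le3L^2/\delta$ and
\[
\|\hx^{t_*}-\x\|^2\le Ck\big(\exp(-L^2)+\varsigma\delta^{-4}\big)=o(k).
\]
\end{theorem}

\begin{theorem}\label{failure}
Let $c=1/2$ and $R>1$, and let the signals have amplitude distribution $X$. Let $u_*$ be the unique solution of $R\,\E[\chi(|X|/u_*)]=1$. Then
\[
\inf_{t\le T}\mathrm{NMSE}_t\ \longrightarrow\ \frac{\E[X^2\,1\{|X|<u_*\}]}{\E[X^2]}>0 .
\]
If $\nu_{-1}=0$ and $M\le N^{2/3}/\log^2N$, the same limit holds with $T=\infty$.
\end{theorem}
\begin{proof}
Both theorems are proved in Appendix D.
\end{proof}

\begin{corollary}\label{oracle}
Assume \eqref{regime} with $R<1$, and let $c=1/2$. Let $\A$ be standard Gaussian, and let $\mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\I)$ be independent of $\A$, with $\exp(-L^2)\le\sigma^2/N\le\delta^8$ and $\nu_{-1}\le\sigma^2$. Let $\x$ be a fixed vector with $\|\x\|^2\le N$ and exactly $k$ non-zero entries, each of magnitude at least $\delta$. Then
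\[
\frac{\|\hx^{t_*}-\x\|^2}{k\sigma^2/M}\to1\quad\text{in probability}.
\]
\end{corollary}
\begin{proof}
The proof is in Appendix E.
\end{proof}

These results call for some remarks.
\begin{enumerate}
\item[1.] The location of the threshold depends neither on the amplitude distribution nor on the singular values. The latter enter only through \eqref{snr}.
\item[2.] The quantity $k\sigma^2/M$ is the asymptotic error of least squares on the true support. For Gaussian matrices, the performance therefore passes from the support-oracle bound at $R<1$ to an error floor at $R>1$, and the floor remains when there is no noise.
\item[3.] In the coordinates of \cite{dt}, the threshold is $k/M\sim2\delta\log(1/\delta)$. That of $\ell_1$ minimization is $k/M\sim1/(2\log(1/\delta))$. The loss appears at low sampling rates, so it does not conflict with the simulations at $\delta=0.8$ in \cite{luo}.
\end{enumerate}

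\subsection{State Evolution}

Define the normalized energies and the unrecovered part of the signal by
\[
\xi_n^t=(\hat x_n^t)^2/\tau_t,\qquad \ro^t=(\mathbf 1-\mathbf d^t)\cdot\x,\qquad \ro^{-1}=\x .
\]
With $\psi(\xi)=\log(1+\xi)-\xi/(1+\xi)$, put
\[
v_t=\frac{h_t\|\ro^{t-2}\|^2}{M},\qquad J_t=\sum_{n\in S}d_n^t,\qquad \Psi_t=\sum_{n\in S}\psi(\xi_n^t).
\]
All three quantities involve only the entries in $S$.

\begin{proposition}\label{se}
Under the assumptions of Section III-A, for any fixed $c\ge0$ and uniformly over admissible $t\ge3$,
\begin{align}
\log(h_{t+1}/h_t)&=\delta+2\epsilon_{t-1}-v_t-J_t/M+o(\delta),\label{se1}\\
\epsilon_t&=c\sqrt{v_t^2+\Psi_t/N}+o(\delta).\label{se2}
\end{align}
\end{proposition}
\begin{proof}
The proof is in Appendix C.
\end{proof}

The proposition can be read informally as follows. By \eqref{se1}, the shape parameter lowers the level $u_t$. Two terms oppose it. The term $v_t$ comes from the unrecovered signal leaking into the zero entries, and $J_t/M$ comes from the entries already recovered. The leakage is nearly Gaussian, and by \eqref{se2} it contributes $2cv_t$ to $2\epsilon_t$. It is therefore cancelled exactly when $c=1/2$. Each recovered entry adds about $2L$ to $\Psi_t$. For $c=1/2$, the level keeps falling as long as
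\[
\sqrt{v_t^2+2LJ_t/N}>v_t+J_t/M,\qquad\text{that is,}\qquad J_t+2Mv_t<K .
\]
The left side of the last inequality is close to $\sum_{n\in S}\chi(|x_n|/u_t)$, which rises to $|S|$ as $u_t$ falls.

\section{Choice of the Shape Parameter}

\subsection{The Critical Coefficient}

\begin{theorem}\label{critical}
Under the assumptions of Section III-A, the following hold.
\begin{enumerate}
\item[(a)] Let $c\ge1/2$. If $R<4c^2$, the conclusion of Theorem~\ref{success} holds. If $R>4c^2$ and the signals have amplitude distribution $X$, then $\liminf\,\inf_{t\le T}\mathrm{NMSE}_t>0$.
\item[(b)] Let $0\le c<1/2$, and let the signals have amplitude distribution $X$ with $\E[X^4]<\infty$. Then $\inf_{t\le T}\mathrm{NMSE}_t\to1$ for every $R>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix D.
\end{proof}

In units of $K$, the threshold is thus $0$ for $c<1/2$ and $4c^2$ for $c\ge1/2$. The value chosen empirically in \cite{luo} lies exactly at the jump. The case $c=0$ shows that the rule improves on the conventional choice $\epsilon=0$ by an unbounded factor.

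\subsection{A Clipped Rule}

Equation \eqref{se1} suggests that $2\epsilon$ should exceed $k/M$, whereas \eqref{rule} supplies only about $\sqrt{2kL/N}$. On the other hand, an entry needs $O(\log L)$ iterations to be switched on, and the level should not fall much during that time. Clipping meets both requirements. The next result does not assume \eqref{regime} or (P2).

\begin{theorem}\label{clip}
There are absolute constants $c_0,\delta_0,C>0$ with the following property. Let $\delta\le\delta_0$, $\bar\epsilon=10^{-3}/\log L$ and $k\le c_0\bar\epsilon M$, and let (P1) hold with $\theta^2=c_0\bar\epsilon$. Run Algorithm~\ref{alg} with $\mathbf w=\mathbf 0$ and $\nu_{-1}=0$, and clip every $\epsilon_t$, $t\ge0$, to $[\bar\epsilon,2\bar\epsilon]$. Then, for every $k$-sparse $\x$ with $\|\x\|^2\le k/\delta^2$,
\[
\|\hx^t-\x\|^2\le Ck\delta^{-2}(1+\bar\epsilon)^{-t}\qquad\text{for all }t\ge0 .
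\]
\end{theorem}
\begin{proof}
The proof is in Appendix F.
\end{proof}

The bound on $\|\x\|$ can be met by scaling $\mathbf y$, and there is no condition on the dynamic range of $\x$. By Lemma~\ref{matrices}, a uniformly distributed row space satisfies the hypotheses with high probability when $Ck\log(N/k)\log\log(N/k)\le M\le\delta_0N$. The cost of an iteration is unchanged.

\section{Conclusion}

At low sampling rates and high SNR, UAMP-SBL has the sharp threshold \eqref{law}, and the coefficient $1/2$ in its shape rule is the smallest that gives a threshold of this order. The square root is caused by the rule, since clipping the shape parameter removes it in the noiseless case. The threshold results are asymptotic, and we have not examined how quickly they set in. Moderate SNR, correlated columns, complex data and multiple measurement vectors remain open. So does the converse beyond $T$ iterations, outside the range given in Theorem~\ref{failure}.

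\appendices

\section{Proof of Lemma \ref{matrices}}

We use standard concentration inequalities from \cite{vershynin}. For a uniformly distributed row space, a fixed unit vector $\f$ and $0<s<1$,
\[
\Pr\{|\f^T\W\f-1|>s\}\le2\exp(-Ms^2/C).
\]
A union bound over all supports of size $4k$, and over a $1/4$-net of size $9^{4k}$ for each, gives (P1) as in \cite{baraniuk}. Under \eqref{regime}, $k\log(N/k)/M=O(\delta L^2)$.

Represent the row space as the column space of an $N\times M$ standard Gaussian matrix $\mathbf Z$. For a unit vector $\mathbf o$, the variable $\mathrm{dist}(\mathbf{Zo},1)$ is the $L^1$ distance between two distribution functions, so its mean is at most $C/\sqrt N$. It is also an $N^{-1/2}$-Lipschitz function of $\mathbf{Zo}$. The singular values of $\mathbf Z/\sqrt N$ lie within $2\sqrt\delta$ of one with probability tending to one. Gaussian concentration and a $\delta$-net of size $(3/\delta)^M$ therefore give $\sup_{\mathbf o}\mathrm{dist}(\mathbf{Zo},1)\le C\sqrt{\delta L}$. For $k$-sparse $\f$, the vector $\W\f$ lies in the row space, and $\|\W\f\|^2/N=(1+O(\theta))\|\f\|^2/M$ by (P1). This proves (P2) after enlarging the constant in $\theta$.

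For a non-zero mean, rotate the rows so that the first has i.i.d. $\mathcal N(\mu\sqrt M,1)$ entries and the others are standard Gaussian. Let $\mathbf a$ be the normalized first row, and let $\mathbf P'$ project onto the span of the others. With probability tending to one, $\|\mathbf a\|_{(4k)}^2\le CkL/N$ and $\|\mathbf P'\mathbf a\|^2\le2\delta$. Property (P1) for $\mathbf P'$ then gives $\|\mathbf P'\mathbf a\|_{(4k)}\le2\delta$. Hence $\mathbf P=\mathbf P'+\mathbf{bb}^T$, where the unit vector $\mathbf b\propto\mathbf a-\mathbf P'\mathbf a$ satisfies $\|\mathbf b\|_{(4k)}^2\le C\delta\theta^2$. Passing from $N\mathbf P'/(M-1)$ to $\W$ thus changes the submatrices in (P1) by $O(\theta^2)$ and the distance in (P2) by $O(\theta\|\f\|/\sqrt M)$. \qed

\section{Stability of the Iteration}

We treat two settings together. \emph{Setting I} is that of Section III-A, with any fixed $c\ge0$ and a fixed tolerance $\eta\in(0,1/20]$. Constants may depend on $R$, $c$, $C_\theta$ and $\eta$. \emph{Setting II} is that of Theorem~\ref{clip}. There $\eta=1/20$, constants are absolute, and every $t$ is called admissible. Put
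\[
\ell=\lceil64/\eta\rceil+\lceil\log_2L\rceil+3 .
\]
In both settings $\max\{\delta,k/M\}\le\theta^2$ and $h_0\|\x\|^2\le k$. We may take $\ell\theta^2$ as small as needed, by taking $N$ large in Setting I and $c_0$ small in Setting II.

\subsubsection{An equivalent recursion}
Let $\kappa_t$ be the mean over $m$ of $\kappa_{t,m}=\tau_t\lambda_m/(\tau_t\lambda_m+\nu_t)$, so that $\tau_q^t=\tau_t/(\delta\kappa_t)$. With $\epsilon_{-1}=0$, define
\[
a_t=\frac{1+2\epsilon_{t-1}}{\kappa_t},\qquad \mathbf g^t=\frac{\mathbf d^t}{\delta},\qquad b_t=\langle\mathbf g^t\rangle,\qquad \mu_n^t=h_{t+1}(q_n^t)^2 .
\]
Lines 6 and 7 become
\begin{equation}
g_n^t=\frac{1+\xi_n^t}{a_t+\delta(1+\xi_n^t)},\qquad \xi_n^{t+1}=\mu_n^t(g_n^t)^2,\qquad \frac{h_{t+1}}{h_t}=\frac{\kappa_t}{b_t}.
\label{rec}
\end{equation}
Let $\z^t=\mathbf q^t-\hx^t$, $\om^t=\mathbf q^t-\x$ and $\e=\A^\dagger\mathbf w/\delta$, with $\z^t=\om^t=\mathbf 0$ for $t<0$. Since $\tau_t/\tau_q^{t-1}=\delta b_{t-1}$, Lines 1, 3 and 5 give
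\begin{align}
\tilde\z^t&:=\delta^{-1}\mathbf V^T\bm\Lambda^{-1}(\mathbf r-\mathbf p^t)=\W(\x-\hx^t)+\e+b_{t-1}\z^{t-1},\label{zt}\\
\z^t&=\mathbf V^T\mathrm{Diag}(\kappa_{t,m}/\kappa_t)\mathbf V\tilde\z^t .\label{zz}
\end{align}
The vectors $\z^t$, $\tilde\z^t$ and $\e$ lie in the row space. Because $\gamma_n^t\propto1/(1+\xi_n^t)$, the expression under the root in \eqref{rule} equals
\begin{equation}
H_t=\langle\psi(\bm\xi^t)\rangle+m_t+\log(1-m_t),\qquad m_t=\langle\bm\xi^t./(\mathbf 1+\bm\xi^t)\rangle .
\label{H}
\end{equation}

\subsubsection{A single entry}
We omit the index $n$.

\begin{lemma}\label{scalar}
Suppose that $1\le a_s\le2$ for $s\le t$, and that $\delta\le\eta^2/200$.
\begin{enumerate}
\item[(a)] If $\mu^s\le1/4$ for all $s<t$, then $\xi^t\le4\mu^{t-1}\le1$ and $d^t\le2\delta$.
\item[(b)] $d^t/(1-d^t)\ge\mu^{t-1}(d^{t-1})^2/(2\delta)$.
\item[(c)] If $\mu^s\ge(1+\eta)^2/4$ and $a_s\le1+\eta/4$ for $t-\ell\le s<t$, then $1-d^t\le8\delta/\mu^{t-1}$.
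\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by induction from $\xi^0=0$ and $g^s\le1+\xi^s$. Part (b) follows from $d^t/(1-d^t)=\delta(1+\xi^t)/a_t$. For (c), as long as $\delta(1+\xi^s)\le\eta/4$, we have
\[
\xi^{s+1}\ge\tfrac14(1+\eta/2)(1+\xi^s)^2\ge\max\{\xi^s+\eta/8,\ (\xi^s)^2/4\}.
\]
This takes $\xi$ to at least $8$ in $\lceil64/\eta\rceil$ steps, and beyond $1/\delta$ in $\lceil\log_2L\rceil+1$ further steps. Hence $\delta(1+\xi^s)>\eta/4$, and so $d^s\ge\eta/5$, for some $s\in[t-\ell,t-2]$. By (b), all later gains up to $d^{t-1}$ are at least $1/2$. One more application of (b) proves (c).
\end{proof}

\subsubsection{All entries}
Define
\begin{gather*}
\|\f\|_*=\max\{\theta^{-1}\|\f\|_{(k)},\sqrt\delta\|\f\|\},\qquad Q_t=\max\{\|\om^t\|_*,\sqrt\delta\|\z^t\|\},\qquad E_t=h_tQ_t^2,\\
\bar Q_t=\max\{Q_{t-1},Q_{t-2},\|\ro^{t-1}\|,\|\e\|_*\},
\end{gather*}
with $E_t=0$ for $t<0$. Property (P1) and $\W^2=\W/\delta$ imply
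\begin{align}
&\|(\W-\I)\f\|_*\le2\|\f\|,\quad \big|\sqrt\delta\|\W\f\|-\|\f\|\big|\le\theta\|\f\| &&\text{if $\f$ is $3k$-sparse},\label{r1}\\
&\|\f\|_{(k)}\le\sqrt{2\delta}\,\|\f\| &&\text{if $\f$ is in the row space},\label{r2}\\
&\|(\W-\I)\f\|_*\le3\|\f\|/(\theta\sqrt\delta) &&\text{for every $\f$}.\label{r3}
\end{align}
In Setting II, $\e=\mathbf 0$. In Setting I, \eqref{r2}, $h_t\le\delta^4/\varsigma$ and $\delta M\le k$ give, for admissible $t$,
\begin{equation}
h_t\|\e\|_*^2\le2\delta^3M/\theta^2\le2\theta^2k .
\label{ebound}
\end{equation}

The entries that have ever been strongly perturbed form the set
\[
F_t=\{n:\ h_s(\omega_n^s)^2>\eta^2\text{ for some }0\le s\le t\}.
\]
Let $\Gamma_t$ be the union of $S$, $F_{t-1}$ and the positions of the $k$ largest entries of $\om^{t-1}$ in magnitude. Set $C_1=\exp(6)$. Let $\phi(s)=s$ for $s<4C_1$, and $\phi(s)=(32\delta)^2/s$ otherwise. Put $\Sigma_t=\sum_{n\in S}\phi(h_tx_n^2)$ for $t\ge\ell+2$, and $\Sigma_t=C_1k$ for smaller $t$. Then $\Sigma_t\le4C_1k$.

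\begin{lemma}\label{apriori}
If $t$ is admissible and $|F_{t-1}|\le k$, the following hold.
\begin{enumerate}
\item[(a)] We have $h_t\bar Q_t^2\le Ck$, $\nu_t\le2\nu_{-1}$, $1-\kappa_t\le2\delta^2$, and
\begin{gather}
\|\om^t-(\W-\I)\ro^{t-1}-\e\|_*+\|\hx^t-\x+\ro^{t-1}\|\le C\theta\bar Q_t,\label{approx}\\
Q_t\le3\|\ro^{t-1}\|+2\|\e\|_*+C\theta\max\{Q_{t-1},Q_{t-2}\},\label{Qrec}\\
E_t\le30\Sigma_{t-1}+12h_t\|\e\|_*^2+C\theta^2\sum_{s=t-\ell-1}^{t-1}E_s\le125C_1k .\label{Erec}
\end{gather}
\item[(b)] We have $1\le a_t\le1.005$, $b_t=1/a_t+O(\theta^2)$ and $h_{t+1}/h_t=a_t+O(\theta^2)$. Outside $\Gamma_t$, $\xi_n^t=O(\theta^2)$ and $g_n^t=1/a_t+O(\theta^2)$. In Setting I, $\epsilon_t=O(\theta^2)$ for $t\ge1$, and $a_t=1+O(\theta^2)$ for $t\ne1$.
\item[(c)] Let $t\ge\ell+2$ and $n\in S$. If $|\omega_n^s|\le|x_n|/2$ for $t-\ell\le s<t$, then $h_t(\rho_n^t)^2\le\phi(h_tx_n^2)$. In every case,
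\begin{equation}
h_t(\rho_n^t)^2\le\phi(h_tx_n^2)+4h_t\max_{t-\ell\le s<t}(\omega_n^s)^2 .
\label{res}
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$. By (b) at earlier times, $h_s$ changes by a factor of at most $1.01$ in one step and at most $C_1$ in $\ell+2$ steps. In Setting II the latter uses $4\bar\epsilon(\ell+2)\le5.2$. Summing \eqref{res} over $S$, or using $h_0\|\x\|^2\le k$ when $j<\ell+2$, gives
\begin{equation}
h_j\|\ro^j\|^2\le\Sigma_j+4C_1\theta^2\sum_{s=j-\ell}^{j-1}E_s,\qquad 0\le j<t .
\label{ressum}
\end{equation}
Together with \eqref{ebound}, this shows that $h_t\bar Q_t^2\le Ck$.

(a) Let $\f=(\mathbf d^{t-1}-\delta b_{t-1}\mathbf 1)\cdot\om^{t-1}$. Substitute
\[
\x-\hx^t=\ro^{t-1}-\mathbf d^{t-1}\cdot\om^{t-1},\qquad \z^{t-1}=\delta\W(\om^{t-1}+\x-\hx^{t-1})
\]
into \eqref{zt}, and apply \eqref{zt} at time $t-1$. We obtain
\begin{align*}
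\tilde\z^t&=\W(\ro^{t-1}-\f)+\e+\bm\zeta,\qquad \bm\zeta=\delta b_{t-1}(\tilde\z^{t-1}-\e-b_{t-2}\z^{t-2}),\\
\om^t&=(\W-\I)(\ro^{t-1}-\f)+\e+\bm\zeta+\delta b_{t-1}\om^{t-1}+(\z^t-\tilde\z^t).
\end{align*}
For $t=0$ these identities hold with $\f=\bm\zeta=\mathbf 0$.

The vector $\bm\zeta$ is in the row space and has norm at most $C\sqrt\delta\bar Q_t$. Thus $\|\bm\zeta\|_*\le C\theta\bar Q_t$ by \eqref{r2}. The restriction of $\f$ to $\Gamma_{t-1}$ is $3k$-sparse and has norm at most $\sqrt3\,\theta Q_{t-1}$. Outside this set, (b) gives $|d_n^{t-1}-\delta b_{t-1}|\le C\delta\theta^2$, so the rest of $\f$ has norm at most $C\sqrt\delta\theta^2Q_{t-1}$. By \eqref{r1}, \eqref{r3} and the same splitting,
\[
\|(\W-\I)\f\|_*+\sqrt\delta\|\W\f\|+\|\mathbf d^{t-1}\cdot\om^{t-1}\|\le C\theta Q_{t-1}.
\]
In particular, $\sqrt\delta\|\tilde\z^t\|\le2\|\ro^{t-1}\|+\|\e\|_*+C\theta\bar Q_t$.

In Setting II, $\nu_t=0$ and $\z^t=\tilde\z^t$. In Setting I, admissibility gives $\nu_{-1}\le\delta^2\tau_t\lambda_{\min}$, so Line 2 and \eqref{zt} yield
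\[
\nu_t\le\nu_{t-1}\Big(1+\frac{\nu_{t-1}}{\tau_t\lambda_{\min}}\,\frac{h_t\|\tilde\z^t\|^2}{M}\Big)\le\nu_{t-1}(1+C\delta\theta^2).
\]
Since $T\delta\theta^2\to0$, we get $\nu_t\le2\nu_{-1}$ and hence $1-\kappa_{t,m}\le2\delta^2$. By \eqref{zz}, $\|\z^t-\tilde\z^t\|\le3\delta^2\|\tilde\z^t\|$, and \eqref{r2} gives $\|\z^t-\tilde\z^t\|_*\le C\theta\bar Q_t$. These estimates prove \eqref{approx} and \eqref{Qrec}.

Squaring \eqref{Qrec} and using \eqref{ressum} gives the first inequality in \eqref{Erec}. Its right side is at most $(120C_1+C\ell\theta^2)k$, which proves the second.

(b) For $n\notin S\cup F_{t-1}$, we have $\mu_n^s\le1.01\eta^2$ for all $s<t$. Lemma~\ref{scalar}(a) gives
\begin{equation}
\xi_n^t\le4h_t(\omega_n^{t-1})^2\le1 .
\label{null}
\end{equation}
Outside $\Gamma_t$, $h_t(\omega_n^{t-1})^2\le1.01\theta^2E_{t-1}/k=O(\theta^2)$, so $\xi_n^t=O(\theta^2)$. For every $n$, $\xi_n^t\le h_t(q_n^{t-1})^2/\delta^2$. By Jensen's inequality, any set $J$ with $|J|\le j\le3k$ therefore satisfies
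\begin{equation}
\sum_{n\in J}\psi(\xi_n^t)\le j\log\Big(1+\frac{C(h_t\|\x\|^2+k)}{j\delta^2}\Big).
\label{jensen}
\end{equation}
In Setting I, the right side is at most $CjL^2$ whenever $j\ge\delta k$, because $h_t\le\exp(L^2)$. As $\psi(\xi)\le\xi^2/2$, equation \eqref{H} gives $H_t\le C\theta^4+CkL^2/N=O(\theta^4)$. This proves the bound on $\epsilon_t$. The bounds on $a_t$ follow from those on $\epsilon_{t-1}$ and $\kappa_t$, and in Setting II from the clipping. The remaining claims follow from \eqref{rec}, since $\Gamma_t$ contributes at most $3k/M\le3\theta^2$ to $b_t$.

(c) If $h_tx_n^2<4C_1$, use $|\rho_n^t|\le|x_n|$. Otherwise the hypothesis on $\omega_n^s$ gives $\mu_n^s\ge1$ throughout the window, and Lemma~\ref{scalar}(c) yields $1-d_n^t\le32\delta/(h_tx_n^2)$. If the hypothesis fails, then $|\rho_n^t|\le|x_n|\le2\max_s|\omega_n^s|$.
\end{proof}

\subsubsection{Few entries are strongly perturbed}
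We use the following counting fact. If $\|\f\|_{(k)}^2<k\beta^2$, then at most $\|\f\|_{(k)}^2/\beta^2$ entries of $\f$ exceed $\beta$ in magnitude. In particular,
\begin{equation}
|F_s\setminus F_{s-1}|\le\theta^2E_s/\eta^2\le C\theta^2k .
\label{count}
\end{equation}
In Setting I this bound is too weak to be summed over $T$ iterations. We improve it by showing that $\ro^t$ moves slowly.

\begin{lemma}\label{few}
For every admissible $t$, $|F_t|\le\delta^{1/11}k$ in Setting I and $|F_t|\le k$ in Setting II. Hence Lemma~\ref{apriori} applies to every admissible $t$.
\end{lemma}
\begin{proof}
By induction, Lemma~\ref{apriori} holds up to time $t$.

In Setting II, $h_{s+1}\ge(1+\bar\epsilon)h_s$ for $1\le s\le t$. Summing two geometric series gives $\sum_s\phi(h_sx_n^2)\le C/\bar\epsilon$ for each $n$. Since $\ell\le C/\bar\epsilon$, it follows that $\sum_s\Sigma_s\le Ck/\bar\epsilon$. Summing \eqref{Erec} and absorbing its last term gives $\sum_{s\le t}E_s\le Ck/\bar\epsilon$. By \eqref{count}, $|F_t|\le Cc_0k\le k$.

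In Setting I, put $B=\lceil\delta^{-1/2}\rceil$ and $\alpha=\delta^{1/5}$, so that $B\theta^2=o(\alpha)$. Divide $[\ell+2,t-1]$ into at most $T/B+1$ blocks $[t_0,t_1]$ with $t_1-t_0\le B$, where consecutive blocks share an endpoint. Fix a block and write $h=h_{t_0}$. Then $h_s=(1+o(\alpha))h$ on $[t_0-\ell,t_1+1]$.

Let $\mathcal D$ consist of the $n\in S$ for which $hx_n^2<\alpha$, or $|\omega_n^s|>|x_n|/2$ for some $s\in[t_0-\ell,t_1]$. Then
\[
h\|\x_{\mathcal D}\|^2\le\alpha k+CB\theta^2k\le2\alpha k .
\]
For $n\in S\setminus\mathcal D$, we have $\mu_n^s\ge\alpha/5$ in the block. By Lemma~\ref{scalar}(b), $d_n^s\ge\alpha$ then implies $d_n^{s+1}\ge1-\alpha$. The sequence $d_n^s$, clipped to $[\alpha,1-\alpha]$, is therefore non-decreasing, and
\[
|d_n^s-d_n^{t_0}|\le d_n^{t_1}-d_n^{t_0}+4\alpha,\qquad t_0\le s\le t_1 .
\]
If moreover $hx_n^2\ge5C_1$, then $h(\rho_n^s)^2\le C\delta^2$ by Lemma~\ref{apriori}(c). Define
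\[
\Pi_s=\sum_{n\in S}\min\{h_sx_n^2,5C_1\}\,d_n^s\in[0,5C_1k].
\]
The weights in this sum change by $o(\alpha)$ within the block, and $\mathcal D$ contributes $O(\alpha k)$ to it. Summing the preceding bounds over $n$ gives, for every $s$ in the block,
\[
h\|\ro^s-\ro^{t_0}\|^2+\theta^2k\le\Delta:=\Pi_{t_1}-\Pi_{t_0}+C\alpha k .
\]

Let $\f^0=(\W-\I)\ro^{t_0}+\e$. By \eqref{r1}, \eqref{ebound} and \eqref{approx},
\[
h\|\f^0\|_{(k)}^2\le C\theta^2k,\qquad h\|\om^{s+1}-\f^0\|_{(k)}^2\le C\theta^2\Delta .
\]
If $n$ joins $F$ at time $s+1$, then entry $n$ of one of these two vectors exceeds $\eta/(3\sqrt h)$ in magnitude. The first vector is the same for the whole block, so the block adds at most $C\theta^2(k+B\Delta)$ entries. The terms $\Pi_{t_1}-\Pi_{t_0}$ telescope over the blocks. Using \eqref{count} for the initial iterations, we find
\[
|F_t|\le C\theta^2k\,(\ell+T/B+B+\alpha T)\le C\delta^{1/10}L^2k\le\delta^{1/11}k .\qedhere
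\]
\end{proof}

\section{Proof of Proposition \ref{se}}

Any term $\theta^3L^j$ with fixed $j$ is $o(\delta)$, and any term $\theta^5L^j$ is $o(\delta^2)$. Also $v_t=O(\theta^2)$ and $k/N\le\theta^4$.

Let $\f=\sqrt{h_t}\,\om^{t-1}$. By \eqref{approx} and \eqref{ebound},
\[
\|\f-\sqrt{h_t}\,\W\ro^{t-2}\|/\sqrt N\le C\sqrt{k/N}+C\theta\sqrt{k/M}\le C\theta^2 .
\]
Hence \eqref{r1} and (P2) give $\|\f\|^2/N=v_t+O(\theta^3)$ and $\mathrm{dist}(\f,v_t)\le C\theta^2$.

Let $\mathcal G$ be the complement of $\Gamma_t\cup\Gamma_{t-1}$. It omits at most $4k$ indices, and the sum of $f_n^2/N$ over those indices is $O(\theta^6)$. On $\mathcal G$ we have $f_n^2=O(\theta^2)$. Since $t-1\ge2$, equation \eqref{rec} and Lemma~\ref{apriori}(b) give $\xi_n^t=f_n^2(1+O(\theta^2))$ there.

Apply the Wasserstein bound to the function $s\mapsto\min\{s^4,(\theta L)^4\}$, whose Lipschitz constant is $4(\theta L)^3$. The truncation is inactive on $\mathcal G$. It changes the Gaussian moment $3v_t^2$ by at most $C\theta^4\exp(-L^2/C)$, and the indices outside $\mathcal G$ contribute $O(\theta^8L^4)$. Thus
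\begin{equation}
\frac1N\sum_{n\in\mathcal G}\xi_n^t=v_t+O(\theta^3),\qquad \frac1N\sum_{n\in\mathcal G}(\xi_n^t)^2=3v_t^2+o(\delta^2).
\label{moments}
\end{equation}

It follows that $m_t=v_t+O(\theta^3)$, so $m_t+\log(1-m_t)=-v_t^2/2+o(\delta^2)$. We split $\langle\psi(\bm\xi^t)\rangle$ into four parts.
\begin{itemize}
\item The set $\mathcal G$ contributes $3v_t^2/2+o(\delta^2)$, as $\psi(\xi)=\xi^2/2+O(\xi^3)$.
\item The set $S$ contributes $\Psi_t/N$.
\item The set $F_{t-1}\setminus S$ contributes $O(\delta^{1/11}kL^2/N)=o(\delta^2)$, by \eqref{jensen} and Lemma~\ref{few}.
\item The remaining indices contribute $O(\theta^6)$, by \eqref{null} and $\psi(\xi)\le\xi$.
\end{itemize}
By \eqref{H}, $H_t=v_t^2+\Psi_t/N+o(\delta^2)$, which proves \eqref{se2}.

On $\mathcal G$, \eqref{rec} gives $g_n^t=1+\xi_n^t-2\epsilon_{t-1}-\delta+O(\theta^4)$. The other three parts contribute $J_t/M$, $O(|F_{t-1}|/M)=o(\delta)$ and $O(k/N)$ to $b_t$. With \eqref{moments},
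\[
b_t=1+v_t+J_t/M-2\epsilon_{t-1}-\delta+o(\delta).
\]
Since $b_t=1+O(\theta^2)$ and $\kappa_t=1+O(\delta^2)$, taking logarithms in \eqref{rec} proves \eqref{se1}. \qed

\section{Proofs of Theorems \ref{success}, \ref{failure} and \ref{critical}}

We work in Setting I. At time $t$, call $n\in S\setminus F_t$ \emph{small} if $|x_n|<(1-4\eta)u_t$, \emph{large} if $|x_n|\ge(1+5\eta)u_t$, and \emph{intermediate} otherwise.

\begin{lemma}\label{classes}
Let $t\ge\ell+4$ be admissible, with $\min_{s\le t}u_s\ge(1-\eta/2)u_t$. For $s\in\{t-2,t-1,t\}$:
\begin{enumerate}
\item[(a)] Small entries have $\xi_n^s\le1$ and $d_n^s\le2\delta$.
\item[(b)] Large entries have $1-d_n^s\le32\delta$ and $h_t(\rho_n^s)^2\le C\delta^2$.
\item[(c)] If $n\in S\setminus F_t$ and $d_n^{t-2}\ge L^{-2}$, then $\psi(\xi_n^t)\ge2L-5$.
\item[(d)] $h_t\|\ro^s_{F_t}\|^2=o(k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\notin F_t$ and $j<t$, the number $(\mu_n^j)^{1/2}$ differs from $|x_n|/(2u_{j+1})$ by at most $1.01\eta$. Moreover, $u_{j+1}=(1+o(1))u_t$ for $t-\ell-2\le j<t$. Small entries thus have $\mu_n^j\le1/4$ for all $j<t$. Large entries have $\mu_n^j\ge\max\{(1+\eta)^2/4,h_tx_n^2/2\}$ in this window. Parts (a) and (b) follow from Lemma~\ref{scalar}.

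An entry as in (c) is not small, so $\mu_n^{t-2}$ and $\mu_n^{t-1}$ are at least $1/10$. Lemma~\ref{scalar}(b) gives $d_n^{t-1}\ge1/2$, whence $\xi_n^t\ge1/(40\delta^2)$. This proves (c). By \eqref{res}, the quantity in (d) is at most $C|F_t|+C\ell\theta^2k$.
\end{proof}

\subsubsection{When the level falls}
Define the non-increasing function $\mathcal L(u)=\sum_{n\in S}\chi(|x_n|/u)\le k$.

\begin{lemma}\label{descent}
Fix $c\ge1/2$ and $R'<4c^2$. Let $t$ be admissible, with $\mathcal L((1-4\eta)u_s)\le R'K$ for all $s\le t$. Then, for large $N$,
\[
\log(h_{t+1}/h_s)\ge\delta(t+1-s)/2-\eta\qquad\text{for all }0\le s\le t .
\]
\end{lemma}
\begin{proof}
We use induction on $t$. The claim at earlier times shows that Lemma~\ref{classes} applies at every $j\in[\ell+4,t]$. For such $j$,
\[
2Mv_j+J_{j-2}=\sum_{n\in S}\Big[\frac{x_n^2}{2u_j^2}(1-d_n^{j-2})^2+d_n^{j-2}\Big].
\]
A small entry contributes at most $x_n^2/(2u_j^2)+2\delta$, and a large entry at most $1+C\delta^2$. An intermediate entry contributes at most $1$, because $(1+5\eta)^2<2$. The set $F_j$ contributes $o(k)$. Hence
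\[
2Mv_j+J_{j-2}\le\mathcal L((1-4\eta)u_j)+o(k)\le(R'+o(1))K .
\]
Let $J'$ be the sum of $d_n^{j-2}$ over the entries in Lemma~\ref{classes}(c). Then $0\le J_{j-2}-J'\le k/L^2+|F_j|=o(\delta M)$, and
\[
4c^2\,\frac{\Psi_j}{N}\ge4c^2(1-o(1))\frac{J'K}{M^2}\ge\frac{J'(2Mv_j+J')}{M^2}.
\]
As $4c^2\ge1$, we obtain $4c^2(v_j^2+\Psi_j/N)\ge(v_j+J'/M)^2$. By \eqref{se2},
\[
2\epsilon_j\ge v_j+J_{j-2}/M-o(\delta).
\]
Now sum \eqref{se1} over $\max\{s,\ell+4\}\le j\le t$. Replacing $\epsilon_{j-1}$ by $\epsilon_j$ and $J_j$ by $J_{j-2}$ changes the sum only by boundary terms of size $O(\theta^2)$. After this replacement every summand is at least $\delta/2$. Each iteration $j<\ell+4$ has $\log(h_{j+1}/h_j)\ge\delta/2-C\theta^2$. The total loss is $O(\ell\theta^2)\le\eta$.
\end{proof}

\subsubsection{When the level stops}
For signals with amplitude distribution $X$, define the continuous functions
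\begin{gather*}
\pi(u)=\Pr\{|X|\ge u\},\qquad \bar v(u)=\frac{\E[X^21\{|X|<u\}]}{4u^2},\qquad \mathcal E(u)=\frac{\E[X^21\{|X|<u\}]}{\E[X^2]},\\
D(u)=2c\sqrt{\bar v(u)^2+\pi(u)/R}-\bar v(u)-\pi(u).
\end{gather*}

\begin{lemma}\label{barrier}
Fix $c\ge0$ and $u>0$ with $D(u)<0$. Then $u_t\ge u$ for all $t\le T$ when $N$ is large, and $\liminf\,\inf_{t\le T}\mathrm{NMSE}_t\ge\mathcal E(u)$.
\end{lemma}
\begin{proof}
Suppose that $t+1\le T$ is the first time at which $u_{t+1}<u$. Then $t$ is admissible. Since $u_0=1/(2\delta)\to\infty$, Lemma~\ref{apriori}(b) shows that $t\ge\ell+5$, and that $u_{t-1}$ and $u_t$ equal $(1+o(1))u$. Lemma~\ref{classes} therefore applies at both times.

Given $\beta\in(0,1)$, choose $\eta$ so small that $\Pr\{(1-5\eta)u\le|X|\le(1+6\eta)u\}<\beta/2$. For large $N$, Lemma~\ref{classes} gives
\[
J_t\ge(\pi(u)-\beta)k,\qquad |Mv_s/k-\bar v(u)|\le\beta\quad(s=t-1,t).
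\]
At most $j=(\pi(u)+\beta)k$ entries of $S$ are not small, and each small entry contributes at most one to $\Psi_{t-1}$. Since $h_{t-1}\|\x\|^2=O(k)$, inequality \eqref{jensen} gives
\[
\frac{\Psi_{t-1}}{N}\le\frac{2Lj+O(k)}{N}\le\frac{k^2}{M^2}\,\frac{\pi(u)+2\beta}{R}.
\]
Insert these bounds into Proposition~\ref{se}, and note that $\delta=o(k/M)$. For small $\beta$ we obtain $\log(h_{t+1}/h_t)\le kD(u)/(2M)<0$. This contradicts $u_{t+1}<u_t$.

Thus every $t\le T$ is admissible and has $u_t\ge u$. By Lemma~\ref{scalar}(a), each $n\notin F_t$ with $|x_n|<(1-4\eta)u$ has $d_n^{t-1}\le2\delta$. Therefore
\[
\|\ro^{t-1}\|^2\ge\sum_{n:\,|x_n|<(1-4\eta)u}x_n^2-o(k).
\]
We have $\|\ro^s\|\le\|\x\|=O(\sqrt k)$, and $\|\e\|_*=o(\sqrt k)$ by \eqref{snr} and \eqref{r2}. Hence \eqref{Qrec} gives $\bar Q_t=O(\sqrt k)$. By \eqref{approx}, $\|\hx^t-\x\|\ge\|\ro^{t-1}\|-o(\sqrt k)$. Letting $\eta\to0$ after $N\to\infty$ completes the proof.
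\end{proof}

\subsubsection{Recovery}
Let $c\ge1/2$ and $R<4c^2$. Since $\mathcal L\le k$, Lemma~\ref{descent} applies to every admissible $t$. As $\log(h_{\max}/h_0)\le L^2+2L$, the last admissible iteration satisfies $t_*\le3L^2/\delta$ and $h_{t_*}\ge h_{\max}/1.01$. Lemma~\ref{apriori}(a) gives $\|\hx^{t_*}-\x\|^2\le Ck/h_{\max}$. This proves Theorem~\ref{success} and the first claim of Theorem~\ref{critical}(a).

\subsubsection{The exact error}
Let $c=1/2$ and $R>1$. The function $\E[\chi(|X|/u)]=\pi(u)+2\bar v(u)$ is continuous and decreases from $1$ to $0$. It decreases strictly wherever it is below $1$. Hence $u_*$ is unique and $\mathcal E(u_*)>0$.

By squaring, $D(u)<0$ exactly when $\pi(u)>0$ and $u<u_*$. Let $u$ increase to $\min\{u_*,\operatorname{ess\,sup}|X|\}$ in Lemma~\ref{barrier}. This gives the lower bound $\mathcal E(u_*)$.

For the upper bound, fix $u>u_*$, and take $\eta$ with $(1-4\eta)u>u_*$. The limit of $\mathcal L((1-4\eta)u)/K$ is then less than one, so Lemma~\ref{descent} applies as long as the level has stayed at or above $u$. Hence there is a first time $t\le3L^2/\delta$ with $u_t<u$. It is admissible, and $u_t=(1+o(1))u$. Lemma~\ref{classes}(b), (d) and \eqref{approx} give $\mathrm{NMSE}_t\le\mathcal E((1+5\eta)u)+o(1)$. Now let $\eta\to0$ and $u\to u_*$.

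The restriction $t\le T$ was used only to bound $\nu_t$ in Lemma~\ref{apriori} and $|F_t|$ in Lemma~\ref{few}. If $\nu_{-1}=0$, then $\nu_t=0$. If $M\le N^{2/3}/\log^2N$, then $\theta^2k=O(M^3L^3/N^2)\to0$, so \eqref{count} shows that $F_t$ stays empty. Under these two conditions we may take $T=\infty$. This proves Theorem~\ref{failure}.

\subsubsection{Other coefficients}
Let $R>4c^2$, and choose $u$ with $\pi(u)=1-\beta$ for a small $\beta>0$. Then $\bar v(u)\le\beta/4$, so $D(u)\to2c/\sqrt R-1<0$ as $\beta\to0$. Since $\mathcal E(u)>0$, Lemma~\ref{barrier} proves the second claim of Theorem~\ref{critical}(a).

Finally, let $c<1/2$. Then
\[
D(u)\le-(1-2c)\bar v(u)+\sqrt{\pi(u)/R}.
\]
As $u\to\infty$, $u^2\bar v(u)\to\E[X^2]/4$, while $u^4\pi(u)\to0$ because $\E[X^4]<\infty$. Hence $D(u)<0$ for all large $u$. Since $\mathcal E(u)\to1$ and $\mathrm{NMSE}_0=1$, Lemma~\ref{barrier} proves Theorem~\ref{critical}(b). \qed

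\section{Proof of Corollary \ref{oracle}}

All statements here hold with probability tending to one. Every $\lambda_m$ is $(1+o(1))N$, so $\varsigma\sim\sigma^2/N$, $h_{\max}=\delta^4/\varsigma$ and $\|\e\|^2\sim N\sigma^2/M$. The direction of $\e$ is uniformly distributed. Consequently,
\[
\|\e_S\|^2\sim k\sigma^2/M,\qquad \|\e\|_{(j)}^2\le C\sigma^2j\log(2N/j)/M\ \text{ for all }j,\qquad \|\e\|_*\le C\sigma .
\]
Call a squared norm \emph{negligible} if it is $o(k\sigma^2/M)$. Since $k/M\sim2R\delta L$, every term $O(\delta\sigma^2)$ is negligible. So is $\sum_{n\in S}e_n^21\{|e_n|>\delta/4\}$, because $\sigma^2/M=o(\delta^2)$.

During the last $\lceil\ell L^2\rceil$ admissible iterations, $h_t\ge h_{\max}/2$ by Lemma~\ref{apriori}(b). There $h_tx_n^2\ge4C_1$ on $S$, and $\phi(h_tx_n^2)/h_t\le C/h_{\max}^2\le C\sigma^2/N$. By \eqref{res},
\[
\|\ro^t\|\le C\theta^2\sigma+2\sqrt\ell\,\theta\max_{t-\ell\le s<t}Q_s .
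\]
Then \eqref{Qrec} gives $Q_t\le C\sigma+\frac12\max_{t-\ell-1\le s<t}Q_s$. At the start of this period $Q_t\le C\delta^{-2}\sigma$ by \eqref{Erec}, so $Q_t\le C\sigma$ after $O(\ell L)$ steps. After $\ell+1$ further steps, \eqref{r1} and \eqref{approx} give
\[
\|\om^t-\e\|_{(k)}^2\le C\ell\theta^4\sigma^2 .
\]
This remains negligible after multiplication by $\ell$.

Now let $t=t_*-1$. If $|\omega_n^s|>|x_n|/2$ for some $n\in S$ and $s\in[t-\ell,t)$, then $|\omega_n^s-e_n|>|x_n|/4$ or $|e_n|>|x_n|/4\ge\delta/4$. The sum of $x_n^2$ over such $n$ is thus negligible. By Lemma~\ref{apriori}(c), $\|\ro^t\|^2$ is negligible. So is $\sum_{n\in S}(1-d_n^t)^2e_n^2$, as one sees by separating the terms with $|e_n|\le|x_n|$.

On $S$, the error $\hx^{t_*}-\x=-\ro^t+\mathbf d^t\cdot\om^t$ therefore differs from $\e_S$ by a vector with negligible squared norm. On $F_t\setminus S$, its squared norm is negligible by Lemma~\ref{few} and the bound on $\|\e\|_{(j)}$. Elsewhere $d_n^t\le2\delta$ by \eqref{null}, so the squared norm is at most $4\delta Q_t^2=O(\delta\sigma^2)$. \qed

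\section{Proof of Theorem \ref{clip}}

By Lemma~\ref{few}, Lemma~\ref{apriori} holds for all $t$ in Setting II. For small $c_0$, part (b) gives $h_1\ge h_0/2$ and $h_{t+1}\ge(1+\bar\epsilon)h_t$ for $t\ge1$. Part (a) gives $\|\hx^t-\x\|^2\le C\bar Q_t^2\le Ck/h_t$. Since $h_0=\delta^2$, the theorem follows. \qed

\end{document}
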